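\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Bel}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\Proj}{Proj}

\title{Universal Control via Risk-Aversion:\\ A Sharp Threshold between Polynomial Time and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dvijotham, Fazel and Todorov showed that risk-sensitive policy optimization is convex when the risk factor $\alpha$, the control cost $R$ and the input noise covariance $\Sigma$ satisfy $\alpha R\succeq\Sigma^{-1}$. We show that this inequality is the exact boundary of tractability for long-run decentralized control of finite, partially observed systems. When it holds, no mixing, observability or information sharing is needed. On every system with $N$ states, policies that look back $O(\log N/\varepsilon)$ steps are $\varepsilon$-optimal among all policies, and the optimal cost has a polynomial-time approximation scheme for any fixed number of agents and fixed alphabets. Moreover, a single controller that knows neither the dynamics nor the state cost comes within $O(\log T)$ of the optimal $T$-step cost on every system. When the inequality fails, by however little, all three conclusions fail, and for two agents no algorithm approximates the optimal cost. We also give extensions to continuous nonlinear systems.
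\end{abstract}

\section{INTRODUCTION}

The maxim that convexity is what separates easy optimization problems from hard ones \citep{Rock93} is seldom literally true. A convex function can be hard to evaluate, and a problem that is barely nonconvex is often still easy. In this paper, we prove that the maxim is exact for a general class of control problems.

Our starting point is a theorem of \citet{DFT14}. Suppose that the input to an arbitrary dynamical system is perturbed by noise $\N(0,\Sigma)$ and charged $\frac12u^TRu$, and that performance is measured by an exponential criterion with risk factor $\alpha$. Then the objective is convex in the parameters of a linearly parameterized policy as soon as
\begin{equation}\label{eq:cond}
\alpha R\succeq\Sigma^{-1}.
\end{equation}
This does not yet say that the control problem can be solved. The features of the policy are fixed in advance, whereas an optimal policy under partial observation may depend on the entire history. The convergence bound for stochastic gradients in that paper is exponential in the size of the cost, which in control grows with the horizon. It is also left open whether \eqref{eq:cond} reflects a property of the problem or only of one parameterization.

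We address these questions for long-run control by one or several agents with private observations, a setting in which even approximation is undecidable in general. In section \ref{sec:general}, we state the main theorem and show that under \eqref{eq:cond} control reduces to sequential prediction. We deduce that short memory suffices on every system (section \ref{sec:subopt}). In section \ref{sec:alg}, we derive a polynomial-time approximation scheme and model-free controllers with logarithmic regret. Section \ref{sec:cont} treats continuous systems. In section \ref{sec:below}, we prove that approximation is undecidable for every triple $(\alpha,R,\Sigma)$ that violates \eqref{eq:cond}.

\subsection{RELATED WORK}

Finite-horizon decentralized control is NEXP-complete \citep{BGIZ02}, and the long-run value of a partially observed Markov decision process cannot be approximated \citep{MHC03}. For one agent, near-optimal finite-memory policies exist, but without a computable bound on the memory \citep{CSZ22}. Effective results restrict the dynamics or the sensors. Examples are filter stability \citep{KY22}, observability, which gives quasi-polynomial time \citep{GMR23}, ergodicity \citep{CLSZ24}, and occasional revelation of the state, where approximation is EXPTIME-complete \citep{ACL26}. The classical tractable classes in decentralized control restrict the information structure \citep{HC72,RL06}. These works use criteria different from ours. For risk-sensitive control under partial observation, see \citet{JBE94} and \citet{FH99}. To our knowledge, no earlier condition gives a polynomial-time approximation scheme for the long-run problem while leaving both the transitions and the sensors arbitrary.

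Several of our tools are known. The factorization \eqref{eq:factor} is a static reduction in the sense of \citet{Wit88}; see \citet{YS17} for its relation to convexity. Lemma \ref{lem:convex} is essentially the calculation of \citet{DFT14}. The averaging rule in theorem \ref{thm:merge} is that of \citet{KW99}, following \citet{Vovk90}. Universal strategies for exponential moments are known in information theory \citep{Mer11}, and short memory is known to suffice for \emph{predicting} finite-state processes \citep{FMG92,SKLV18}. We show that these phenomena extend to feedback and decentralized control, and that they do so exactly under \eqref{eq:cond}. The undecidability proof combines the automata of \citet{CL89} with expander graphs.

\section{NOTATION}

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Proj_{\mathcal C}$ for projection onto a closed convex set. The spectral radius of a matrix is $\spr(M)$. The all-ones vector is $\one$, and $\one[\cdot]$ is an indicator. Exponentials, minima and inequalities of vectors are taken coordinatewise, and logarithms are natural. Throughout, $\alpha>0$, and $R\succeq0$ and $\Sigma\succ0$ are $d\times d$ matrices.

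\section{GENERAL CONTROL PROBLEMS}\label{sec:general}

An \emph{actuator} consists of a compact convex input set $\U\subset\R^d$ containing $0$ and a measurable map $q:\R^d\to\A$ to a finite set of actions, each cell $q^{-1}(a)$ having positive measure. An example is $q(y)=\arg\max_jy_j$. A \emph{plant} for $n$ agents consists of $N$ hidden states, an initial state $x_1$, a finite observation alphabet $\Ob$, a transition kernel $P$ and a real cost function $\ell$. At time $t$, agent $i$ chooses $u_t^i\in\U$, and
\begin{align*}
a_t^i&=q(u_t^i+\omega_t^i),\qquad \omega_t^i\sim\N(0,\Sigma)\text{ independently},\\
(o_t,x_{t+1})&\sim P(\cdot\mid x_t,a_t),\qquad a_t\in\A^n,\ o_t\in\Ob^n .
\end{align*}
Thus a plant is an arbitrary finite decentralized partially observed Markov decision process. It is driven as in \citet{DFT14}, with the noisy input acting through $q$.

Each agent sees its own executed actions and its own observations. Its history is $h_t^i=(a_s^i,o_s^i)_{s<t}$, and a \emph{policy} $\pi$ sets $u_t^i=\pi^i(h_t^i)$. A policy has \emph{window $L$} if $u_t^i$ depends only on $t$ and the last $L$ pairs in $h_t^i$. We define
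\begin{gather*}
J_T(\pi)=\frac1\alpha\log\E\exp\Big(\alpha\sum_{t=1}^T\Big[\ell(x_t,a_t,o_t,x_{t+1})+\sum_{i=1}^n\tfrac12(u_t^i)^TRu_t^i\Big]\Big),\\
V_T=\min_\pi J_T(\pi),\qquad \rho(\pi)=\limsup_{T\to\infty}\frac{J_T(\pi)}T,\qquad \rho^*=\inf_\pi\rho(\pi).
\end{gather*}
Randomization cannot lower $V_T$, since it only averages $e^{\alpha J_T}$ over deterministic policies.

In statements about computation, $\alpha,R,\Sigma$ are fixed and rational, and $n$, $\Ob$ and the actuator are fixed. The actuator is \emph{polyhedral}: $\U$ is a rational polytope and, up to null sets, the cells are finite unions of rational polyhedra. The input is a rational plant with $N\ge2$ and $|\ell|\le B$.

\begin{theorem}[Sharp Threshold]\label{thm:main}
Suppose that $\alpha R\succeq\Sigma^{-1}$. For every actuator there is a constant $C$, independent of $n$ and the plant, such that:
\begin{enumerate}
\item[(A1)] On every plant and for every $L\ge1$, some policy with window $L$ has $\rho(\pi)\le\rho^*+nC\log N/L$.
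\item[(A2)] For $\varepsilon\in(0,1]$, an $\varepsilon$-optimal policy and a number within $\varepsilon$ of $\rho^*$ can be computed in time $N^{O(1/\varepsilon)}$ times a polynomial in $B$ and the input length.
\item[(A3)] Given $n$ and $\Ob$, a single policy $\pi^\circ$ satisfies $J_T(\pi^\circ)\le V_T+O(\log T)$ and $\rho(\pi^\circ)=\rho^*$ on every plant. The implied constant depends on the plant.
\end{enumerate}
Suppose instead that $\alpha R\not\succeq\Sigma^{-1}$. There are a polyhedral actuator with three actions and a number $B$ such that, already for plants with $|\Ob|=9$ and $0\le\ell\le B$:
\begin{enumerate}
\item[(B1)] On some plant with one agent and three states, every policy with a finite window has $\rho(\pi)\ge\rho^*+1$.
\item[(B2)] For two agents, no algorithm computes $\rho^*$ to within $1$.
\item[(B3)] For one agent, every policy has $\rho(\pi)\ge\rho^*+1$ on some plant with one state.
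\end{enumerate}
\end{theorem}

The proof begins by separating the plant from the policy. Define
\[
\psi(u,a)=\frac\alpha2u^TRu+\log\Pr[q(u+\omega)=a],\qquad
W(x,a,o,x')=P(o,x'\mid x,a)\,e^{\alpha\ell(x,a,o,x')}.
\]
For a trajectory $z=(x_1,a_1,o_1,\dots,x_{T+1})$, let
\[
W(z)=\prod_{t=1}^TW(x_t,a_t,o_t,x_{t+1}),\qquad
\Psi(\pi,z)=\sum_{i=1}^n\sum_{t=1}^T\psi\big(\pi^i(h_t^i),a_t^i\big).
\]
Writing out the probability of $z$ gives
\begin{equation}\label{eq:factor}
e^{\alpha J_T(\pi)}=\sum_zW(z)\,e^{\Psi(\pi,z)}.
\end{equation}
This identity holds for all parameters. From here to the end of section \ref{sec:cont}, we assume \eqref{eq:cond}.

\begin{lemma}\label{lem:convex}
There are $m,G>0$ such that $\nabla^2\psi(u,a)\succeq mI$ and $\|\nabla\psi(u,a)\|\le G$ on $\U\times\A$. With $\eta=m/G^2$, each function $e^{-\eta\psi(\cdot,a)}$ is concave on $\U$.
\end{lemma}
\begin{proof}
Shifting the Gaussian gives
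\[
\psi(u,a)=\tfrac12u^T(\alpha R-\Sigma^{-1})u+\log\E\big[e^{u^T\Sigma^{-1}\omega}\one[q(\omega)=a]\big].
\]
This is smooth on $\R^d$, and
\begin{align}
\nabla\psi(u,a)&=\alpha Ru+\Sigma^{-1}\E[\omega\mid q(u+\omega)=a],\label{eq:grad}\\
\nabla^2\psi(u,a)&=\alpha R-\Sigma^{-1}+\Sigma^{-1}\mathrm{Cov}[\omega\mid q(u+\omega)=a]\,\Sigma^{-1}.\nonumber
\end{align}
The conditional law has a density, so its covariance is positive definite. Compactness yields $m$ and $G$. Finally, $\nabla^2e^{-\eta\psi}=\eta e^{-\eta\psi}(\eta\nabla\psi\nabla\psi^T-\nabla^2\psi)\preceq0$.
\end{proof}

The constant in theorem \ref{thm:main} is $C=1/(\alpha\eta)$.

\begin{theorem}[Merging Policies]\label{thm:merge}
Let $\pi_1,\pi_2,\dots$ be finitely or countably many policies, with weights $p_k>0$ satisfying $\sum_kp_k\le1$. There is a policy $\bar\pi$ such that, for all $k$, $T$ and $z$,
\[
\Psi(\bar\pi,z)\le\Psi(\pi_k,z)+\frac n\eta\log\frac1{p_k}.
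\]
In particular, $J_T(\bar\pi)\le J_T(\pi_k)+nC\log(1/p_k)$ on every plant.
\end{theorem}
\begin{proof}
From its own history, agent $i$ forms
\[
\nu_{k,t}=p_k\exp\Big(-\eta\sum_{s<t}\psi(\pi_k^i(h_s^i),a_s^i)\Big),\qquad Z_t=\sum_k\nu_{k,t},
\]
and applies $\bar u_t=Z_t^{-1}\sum_k\nu_{k,t}\,\pi_k^i(h_t^i)\in\U$. By lemma \ref{lem:convex} and Jensen's inequality, $e^{-\eta\psi(\bar u_t,a_t^i)}\ge Z_{t+1}/Z_t$. Multiplying over $t$,
\[
\exp\Big(-\eta\sum_{t\le T}\psi(\bar u_t,a_t^i)\Big)\ge\frac{Z_{T+1}}{Z_1}\ge\nu_{k,T+1}.
\]
Take logarithms and sum over $i$. The last claim follows from \eqref{eq:factor}.
\end{proof}

\subsection{INTERPRETATION}\label{sec:interp}

In ordinary control, one cannot compete with several policies at once. A wrong early move may be irreversible, and agents who do not communicate may settle on different policies. Identity \eqref{eq:factor} avoids both difficulties. All policies are charged on the same trajectories with the same weights $W(z)$, and the remaining charge splits into terms that single agents can evaluate. Each agent therefore faces a prediction game: it announces $u$, sees $a$, and loses $\psi(u,a)$. Condition \eqref{eq:cond} makes this loss convex.

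This also explains how a controller can be optimal without seeing the state cost. The exponential criterion is dominated by rare trajectories on which the noise keeps pushing in a harmful direction. On those trajectories, the agent can learn that direction from the noise and push back. On a typical trajectory there is nothing to learn, and the controller may do very little. Thus (A3) is a guarantee for the risk-sensitive criterion, and it does not imply a near-optimal mean cost.

\subsection{ANALYSIS OF SUB-OPTIMALITY}\label{sec:subopt}

We now bound the loss from forgetting. Delete all states that cannot be reached from $x_1$. A \emph{block rule} $\theta$ is a policy for horizon $L$. It is a point of the convex set
\[
\Theta_L=\U^{\,n\,n_L},\qquad n_L=\sum_{s=0}^{L-1}(|\A||\Ob|)^s .
\]
Let $\pi_\theta$ be the policy that erases all histories every $L$ steps and starts $\theta$ afresh. It has window $L$. Define
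\[
M_\theta(x,x')=\sum_{z:\,x\to x'}W(z)e^{\Psi(\theta,z)},\qquad F_L(\theta)=\frac1{\alpha L}\log\spr(M_\theta),
\]
where the sum is over $L$-step trajectories from $x$ to $x'$. By Gelfand's formula,
\[
F_L(\theta)=\lim_{k\to\infty}\frac1{\alpha kL}\log\big(\one^TM_\theta^k\one\big).
\]
Each term is the logarithm of a sum of exponentials of convex functions, so $F_L$ is convex \citep[as in][]{King61}. Moving every entry of $\theta$ by at most $\delta$ within $\U$ changes $F_L$ by at most $nG\delta/\alpha$. Since $e^{\alpha J_{kL}(\pi_\theta)}=(M_\theta^k\one)(x_1)$ and stage costs are bounded,
\begin{equation}\label{eq:upper}
\rho^*\le\rho(\pi_\theta)\le F_L(\theta).
\end{equation}

The idea is to compare with agents who are told the state at the start of each block. They choose among only $N$ block rules, and these can be merged.

\begin{theorem}[Short Memory]\label{thm:short}
On every plant, $V_T/T\to\rho^*$, and for every $L\ge1$,
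\[
\rho^*\le\min_{\theta\in\Theta_L}F_L(\theta)\le\rho^*+\frac{nC\log N}L .
\]
\end{theorem}
\begin{proof}
For $v\in\R^N$, let $(\Bel v)(x)=\min_\theta\log(M_\theta e^v)(x)$. This operator is monotone and commutes with the addition of constants. Write $J_T(\pi;x)$ and $V_T(x)$ for the costs from initial state $x$, and set $\underline\rho=\liminf V_T/T$.

\emph{Step 1: $\Bel$ gives a lower bound.} Given a policy $\pi$ and an $s$-step trajectory $z$, let $\pi_z$ be the policy in which each agent prefixes its part of $z$ to its history. By \eqref{eq:factor},
\begin{equation}\label{eq:split}
e^{\alpha J_{s+T}(\pi;x)}=\sum_zW(z)e^{\Psi(\pi,z)}e^{\alpha J_T(\pi_z;x_{s+1})}\ge\sum_zW(z)e^{\Psi(\pi,z)}e^{\alpha V_T(x_{s+1})},
\end{equation}
where $z$ starts at $x$. Taking $s=L$ and iterating gives $(\Bel^k0)(x)\le\alpha V_{kL}(x)$.

Next, apply \eqref{eq:split} from $x_1$ and keep a single trajectory that reaches $x$ with positive weight. Since $\psi$ is bounded, $V_{s+T}\ge V_T(x)-O(1)$. Bounded stage costs also give $|V_{T+1}-V_T|=O(1)$. Hence $\Bel^k0\le\alpha V_{kL}+c$ for some $c$ independent of $k$, and $\liminf_kV_{kL}/(kL)=\underline\rho$.

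\emph{Step 2: a potential function.} Fix $\chi>\alpha L\underline\rho$. By step 1, $\Bel^k0\le k\chi$ for some $k\ge1$. Following a standard construction \citep{GG04}, put $v=\min_{0\le j<k}(\Bel^j0-j\chi)$. Then
\[
\Bel v\le\chi+\min_{1\le j\le k}(\Bel^j0-j\chi)\le\chi+v,
\]
because the term $j=k$ is at most the term $j=0$.

\emph{Step 3: hiding the state.} Let $\theta_x$ attain the minimum in $(\Bel v)(x)$. Merge these $N$ rules with weights $1/N$ to obtain a block rule $\bar\theta$. Theorem \ref{thm:merge} gives $M_{\bar\theta}(x,x')\le N^{n/\eta}M_{\theta_x}(x,x')$, so
\[
M_{\bar\theta}\,e^v\le N^{n/\eta}e^{\Bel v}\le N^{n/\eta}e^\chi e^v.
\]
As $e^v$ is positive, $\spr(M_{\bar\theta})\le N^{n/\eta}e^\chi$. Letting $\chi\downarrow\alpha L\underline\rho$ yields $\min F_L\le\underline\rho+nC\log N/L$.

Finally, \eqref{eq:upper} and $L\to\infty$ give $\rho^*\le\underline\rho$. The inequality $\limsup V_T/T\le\rho^*$ holds by definition.
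\end{proof}

Together with \eqref{eq:upper}, this proves (A1).

\begin{remark}
The bound involves neither the size of $\ell$ nor the smallest transition probability. Its order $\log N/L$ cannot be improved in general, as shown in the appendix. There is also a finite-horizon version. For $T=kL$, apply step 3 in block $j$ with $v=\Bel^{k-j}0$. This gives a policy with window $L$ and $J_T\le V_T+knC\log N$.
\end{remark}

\section{ALGORITHMS AND CONVERGENCE GUARANTEES}\label{sec:alg}

\subsection{Model-Based Synthesis in Polynomial Time}

Theorem \ref{thm:short} replaces a search over all policies by one finite convex program. We use the following fact \citep[Theorem 4.3.13]{GLS88}. Given an approximate evaluation oracle for a convex function, and a convex body with a membership oracle and known inner and outer balls, the function can be minimized over the body to accuracy $\delta$ in time polynomial in the dimension, the description length and $\log(1/\delta)$.

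\begin{proof}[Proof of (A2)]
Choose an integer $L=O(\log N/\varepsilon)$ with $nC\log N/L\le\varepsilon/2$. The set $\Theta_L$ is a product of $N^{O(1/\varepsilon)}$ copies of a fixed polytope, and we work in its affine hull. We check that $F_L$ can be evaluated to $p$ bits on a neighborhood of $\Theta_L$.

The function $\psi$ can be evaluated in time polynomial in $p$. Indeed, $d$ is fixed, so we may truncate the Gaussian integral to a box of side $O(\sqrt p)$ and integrate a Taylor polynomial of degree $O(p)$ exactly. The matrix $M_\theta$ is a sum over $(|\A||\Ob|)^{nL}=N^{O(1/\varepsilon)}$ action--observation sequences. Each summand is $e^\Psi$ times a product of $L$ matrices $W(\cdot,a_t,o_t,\cdot)$. All terms are nonnegative, so we obtain a rational matrix with entrywise relative error $2^{-p}$ in time $N^{O(1/\varepsilon)}$ times a polynomial in $p$, $B$ and the input length. The spectral radius is monotone and homogeneous on nonnegative matrices, so it inherits this relative error. It is the largest real root of the characteristic polynomial, which can be approximated in polynomial time.

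We can therefore find $\hat\theta\in\Theta_L$ with $F_L(\hat\theta)\le\min F_L+\varepsilon/4$. Any slight infeasibility is removed by projection, since $F_L$ is Lipschitz near $\Theta_L$. By \eqref{eq:upper} and theorem \ref{thm:short},
\[
\rho^*\le\rho(\pi_{\hat\theta})\le F_L(\hat\theta)\le\rho^*+3\varepsilon/4 .
\]
Output $\hat\theta$, together with $F_L(\hat\theta)$ to accuracy $\varepsilon/4$.
\end{proof}

\subsection{Model-Free Control}

We next dispense with the model. The following theorem, combined with $V_T/T\to\rho^*$, proves (A3).

\begin{theorem}[Universal Control]\label{thm:univ}
Fix the actuator, $n$ and $\Ob$. There is a policy $\pi^\circ$ with the following property. Take any plant, let $Q=N^2(|\A||\Ob|)^n$, and let $\Lambda\ge1$ be an integer bounding $|\log W(x,a,o,x')|$ over the nonzero entries. Then for all $T\ge1$,
\[
J_T(\pi^\circ)\le V_T+\frac1\alpha+nC\Big(Q\log(2\Lambda T+2)+\log(8N^2\Lambda^2T^2)\Big).
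\]
\end{theorem}
\begin{proof}
Number the states so that $x_1=1$. For each triple $(N,\Lambda,T)$ of positive integers, consider all arrays $\hat W$ whose $Q$ entries are $0$ or $e^{j/T}$, with $j$ an integer and $|j|\le\Lambda T$. There are $(2\Lambda T+2)^Q$ of them. For each array choose a policy minimizing $\sum_z\hat W(z)e^{\Psi(\pi,z)}$ at horizon $T$, and give it weight
\[
(8N^2\Lambda^2T^2)^{-1}(2\Lambda T+2)^{-Q}.
\]
The weights sum to less than $1$. Let $\pi^\circ$ merge all these policies.

Given a plant and a horizon, round each finite value of $\log W$ down to a multiple of $1/T$. Then $\hat W(z)\le W(z)\le e\,\hat W(z)$, so the policy chosen for $\hat W$ has $J_T\le V_T+1/\alpha$. Apply theorem \ref{thm:merge}.
\end{proof}

The policy $\pi^\circ$ is not efficient. Algorithm \ref{alg:ogd} is a simple alternative. It takes one step along the gradient \eqref{eq:grad} per unit of time, on a single trajectory and without communication.

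\begin{algorithm}[ht]
\caption{Model-free gradient controller, run separately by each agent}\label{alg:ogd}
\begin{algorithmic}
\State $\theta(h)\gets0$ and $k(h)\gets0$ for all histories $h$ of length less than $L$
\For{$t=1,2,\dots$}
\State $h\gets$ the agent's history within the current block of $L$ steps
\State apply $u=\theta(h)$ and observe the executed action $a$
\State $k(h)\gets k(h)+1$,\quad $\theta(h)\gets\Proj_\U\big(u-\frac1{m\,k(h)}\nabla\psi(u,a)\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ogd}
On every plant, the policy $\pi^{\rm gd}$ defined by algorithm \ref{alg:ogd} satisfies
\[
J_T(\pi^{\rm gd})\le\min_{\theta\in\Theta_L}J_T(\pi_\theta)+\tfrac12nC\,n_L(1+\log T),\qquad
\rho(\pi^{\rm gd})\le\rho^*+\frac{nC\log N}L .
\]
\end{theorem}
\begin{proof}
On any sequence of at most $T$ losses that are $m$-strongly convex with gradients bounded by $G$, projected gradient descent with steps $1/(mk)$ has regret at most $\frac{G^2}{2m}(1+\log T)$ against every fixed point \citep[Theorem 1]{HAK07}. Fix $z$, and apply this to each agent and each $h$, along the times at which $h$ occurs. Summing gives
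\[
\Psi(\pi^{\rm gd},z)\le\Psi(\pi_\theta,z)+\frac{n\,n_L}{2\eta}(1+\log T)
\]
for every $\theta$. Now use \eqref{eq:factor}, \eqref{eq:upper} and theorem \ref{thm:short}.
\end{proof}

\section{CONTINUOUS CONTROL PROBLEMS}\label{sec:cont}

We give two extensions, both proved in the appendix. The first shows that, for nonlinear systems with process noise, $\log N$ is replaced by the state dimension up to a logarithmic factor.

\begin{corollary}\label{cor:cont}
Let $x_{t+1}=\mathcal F(x_t,a_t)+\epsilon_t$ in $\R^k$, where $\mathcal F$ is measurable, $\|\mathcal F\|\le r$, and the $\epsilon_t\sim\N(0,I)$ are independent. Let $o_t\in\Ob^n$ be drawn from any kernel given $(x_t,a_t)$. Suppose that the state cost $\ell(x_t,a_t)$ is nonnegative and that the full stage cost, including inputs, is at most $B$. Then for $L\ge2$, algorithm \ref{alg:ogd} and some policy with window $L$ both satisfy
\[
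\rho(\pi)\le\rho^*+\frac{nCk\log(2+2rL)+2B+1/\alpha}L .
\]
\end{corollary}

The second concerns the model of \citet{DFT14} itself, with no quantization:
\[
x_{t+1}=\mathcal F(x_t,y_t,\epsilon_t,t),\qquad y_t=u_t+\omega_t,\qquad u_t=K_t\phi_t,\qquad\phi_t=\phi(x_t,t).
\]
The dynamics are arbitrary, and $(\epsilon_t)$ has any law independent of $(\omega_t)$. The stage cost is $\ell_t(x_t)+\frac12u_t^TRu_t$. We rescale the inputs so that $\Sigma=I$, and write $J_T(K)$ for the cost of the constant gain $K$.

\begin{theorem}\label{thm:cont}
Suppose that $\alpha R\succeq I$, $\|\phi\|\le1$, $0\le\ell_t\le B$ and $T\ge3$. Let $\mathcal C\ni0$ be a closed convex set of gains with $\|K\|_F\le r$, where $r>0$. Put $H=3\alpha^2\|R\|^2r^2+4\alpha B+2d$ and $\gamma=r/\sqrt{2HT}$. The adaptive controller $\pi$ given by
\[
K_1=0,\qquad K_{t+1}=\Proj_{\mathcal C}\Big(K_t-\gamma\big((\alpha R-I)u_t+y_t\big)\phi_t^T\Big)
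\]
satisfies
\[
J_T(\pi)\le\inf_{K\in\mathcal C}J_T(K)+\frac r\alpha\sqrt{2HT}.
\]
\end{theorem}

\begin{remark}
The bound grows like $\sqrt B$, whereas the stochastic gradient bound of \citet{DFT14} is exponential in the cost. The guarantees are of different kinds: theirs concerns an averaged iterate, while ours concerns the cost of running the adaptive controller.
\end{remark}

\section{BELOW THE THRESHOLD}\label{sec:below}

Assume now that $\alpha R\not\succeq\Sigma^{-1}$. Choose a rational vector $\mathbf e$ with
\[
\lambda=\frac{\alpha\,\mathbf e^TR\mathbf e}{\mathbf e^T\Sigma^{-1}\mathbf e}\in[0,1),\qquad\text{and put }\mu=1-\lambda .
\]
We will show that the noise can now hurt the agents without revealing anything to them. All it has to do is erase their decisions at random.

\subsection{An Actuator with a Dead Zone}

Let $\A=\{-1,0,1\}$. Let $q(y)$ be the sign of $\mathbf e^T\Sigma^{-1}y$ if this number exceeds $1$ in absolute value, and $0$ otherwise. Take $\U=\{\tau\mathbf e:|\tau|\le U\}$, where the integer $U\ge1$ is chosen later. Describe $u=\tau\mathbf e$ by its \emph{sign} $b\in\{\pm1\}$, with $b=1$ at $\tau=0$, and its \emph{strength} $s=\tau^2/U^2$. Put $\kappa=\frac12U^2\mathbf e^T\Sigma^{-1}\mathbf e$. Then
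\begin{equation}\label{eq:asym}
\psi(u,a)=\kappa s\big(\one[a=b]-\mu\big)+O(1+|\tau|),
\end{equation}
with a constant depending only on $\mathbf e$ and $\Sigma$.

To see this, note first that $\frac\alpha2u^TRu=\lambda\kappa s$. After normalization, the action compares a variable $\N(b\sqrt{2\kappa s},1)$ with two fixed thresholds. The probability of $a=b$ is bounded below by a positive constant. Each other action has log-probability $-\kappa s+O(1+|\tau|)$. Here the upper estimate is the Gaussian tail bound, and the lower estimate follows by integrating the density over a fixed interval in the cell.

All plants in this section have $n\le2$, a kernel $P$ that ignores the actions, and a cost
\[
\ell=\frac\kappa\alpha\Big(\#\{i:a^i=0\}+g(x,a)\Big),\qquad0\le g\le1 .
\]
So we may take $B=3\kappa/\alpha$.

For lower bounds we use an auxiliary random trajectory, the \emph{erasure process} of a policy. Draw a state--observation path from a distribution supported on finitely many infinite paths, each of positive probability under $P$. Set all actions to $0$ up to a fixed time $t_0\ge0$. Afterwards, let $b_t^i$ be the sign that the policy prescribes. Using fresh independent coins, set $a_t^i=b_t^i$ with probability $\mu$ and $a_t^i=0$ otherwise. We write $\tilde\E$ for expectation under this process.

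\begin{lemma}\label{lem:gadget}
There is a constant $c_0$, independent of $U$ and the plant, such that the following hold.
\begin{enumerate}
\item[(a)] Suppose that $\pi$ always uses strength $1$ and that, for all $T$ and all $z$ with $W(z)>0$,
\[
\sum_{t\le T}\big(g(x_t,a_t)-\#\{i:a_t^i=-b_t^i\}\big)\le\beta T+1 .
\]
Then $\alpha\rho(\pi)\le\kappa(n\lambda+\beta)+c_0U$.
\item[(b)] For every policy and every erasure process,
\[
\alpha J_T(\pi)\ge\kappa\Big(n\lambda T+\sum_{t_0<t\le T}\tilde\E\,g(x_t,a_t)\Big)-c_0UT-O(1),
\]
where the last term does not depend on $T$ or $\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:asym}, step $t$ contributes $\alpha\ell+\sum_i\psi=\kappa(n\lambda+S_t)+O(U)$ to the exponent in \eqref{eq:factor}, where
\[
S_t=g(x_t,a_t)+\sum_i\Big(\one[a_t^i=0]-\lambda+s_t^i\big(\one[a_t^i=b_t^i]-\mu\big)\Big).
\]
If $s_t^i=1$, the $i$th summand is $-\one[a_t^i=-b_t^i]$. The probabilities of the state--observation paths sum to $1$, and there are $3^{nT}$ action sequences. This proves (a).

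Under the erasure process, each summand has mean zero for $t>t_0$, whatever the strength. Hence some trajectory in its support has $\sum_tS_t\ge\sum_{t>t_0}\tilde\E\,g(x_t,a_t)-O(1)$. The probability of its state--observation path is bounded below independently of $T$. Keeping only this term in \eqref{eq:factor} proves (b).
\end{proof}

Since $\kappa$ grows like $U^2$, the error $c_0U$ is negligible for large $U$.

\begin{proof}[Proof of (B1) and (B3)]
Let the first transition draw a uniform sign $\sigma$, show it to the agent, and store it in the state forever. All later observations are blank. Set $g=0$ at the first step and $g=\one[a=-\sigma]$ afterwards. Playing $b=\sigma$ at full strength gives $\alpha\rho^*\le\kappa\lambda+c_0U$ by (a).

For a policy with window $L$, use the erasure process with uniform $\sigma$ and $t_0=L+1$. By induction, the window at every time $t>t_0$ is independent of $\sigma$. So $\tilde\E g=\mu/2$, and (b) gives $\alpha\rho(\pi)\ge\kappa(\lambda+\mu/2)-c_0U$. For large $U$ this proves (B1).

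For (B3), take the two one-state plants with blank observations and $g=\one[a=-\sigma]$, for $\sigma=\pm1$. Both have $\alpha\rho^*\le\kappa\lambda+c_0U$. A given policy has the same erasure process on both, and the two values of $\tilde\E g$ add up to $\mu$ at each step. By (b), it has $\alpha\rho(\pi)\ge\kappa(\lambda+\mu/2)-c_0U$ on at least one of them.
\end{proof}

\subsection{Undecidability}

We need two classical results.

\begin{theorem}[{\citealp{CL89}; see \citealp[Theorems 1 and 7 and Section 4.3.3]{Rote24}}]\label{thm:CL}
Fix $\delta>0$. From a two-counter machine one can compute a probabilistic finite automaton with two input letters, one start state and transition probabilities in $\{0,\frac12,1\}$, with the following property. If the machine halts, some word is accepted with probability at least $1-\delta$. Otherwise, every word is accepted with probability at most $\delta$.
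\end{theorem}

\begin{theorem}[{Margulis, Gabber--Galil; see \citealp[Theorem 8.2]{HLW06}}]\label{thm:GG}
For every modulus $M$, the eight maps sending $(r_1,r_2)$ to
\[
(r_1\pm2r_2,\,r_2),\quad(r_1\pm(2r_2+1),\,r_2),\quad(r_1,\,r_2\pm2r_1),\quad(r_1,\,r_2\pm(2r_1+1))
\]
define an $8$-regular multigraph on $(\mathbb Z/M)^2$ whose second eigenvalue is at most $5\sqrt2$.
\end{theorem}

The usual reduction from theorem \ref{thm:CL} does not apply here. A one-time event of probability $\delta$ has the same effect on $\rho$ as one of probability $1-\delta$. We use the expander to turn this difference in probability into a difference in how well two agents can coordinate.

\begin{proof}[Proof of (B2)]
Put $\delta=\mu/32$ and $\Gamma_h=(\mathbb Z/2^h)^2$. Add eight copies of the identity to the maps in theorem \ref{thm:GG}. The resulting random walk has all its nontrivial eigenvalues in $[0,0.95]$. Choose $k$ with $0.95^k\le\delta$, and list all $k$-fold compositions as $\Phi_1,\dots,\Phi_D$, where $D=16^k$. Each is an integer affine map $\Phi_j(r)=A_jr+c_j$ that permutes every $\Gamma_h$. Splitting indicator vectors into their constant and orthogonal parts gives, for $Y,Y'\subset\Gamma_h$,
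\begin{equation}\label{eq:mix}
\#\{(r,j):r\in Y,\ \Phi_j(r)\in Y'\}\le D\Big(\frac{|Y||Y'|}{|\Gamma_h|}+\delta\sqrt{|Y||Y'|}\Big).
\end{equation}

The binary digits of $\Phi_j(r)$ can be produced from those of $r$ with finite memory, least significant first. Start with carry $c=c_j$. On reading $\xi\in\{0,1\}^2$, write $A_j\xi+c=\xi'+2c'$ with $\xi'\in\{0,1\}^2$, output $\xi'$ and keep $c'$. The carries stay in a fixed finite set, because $\|c'\|_\infty\le(\|A_j\|_\infty+1+\|c\|_\infty)/2$.

\emph{The plant.} Given a two-counter machine, take the automaton of theorem \ref{thm:CL}. Its next state is a function of its current state, a letter and a fair coin. Let $\Ob=(\{0,1\}\times\{0,1\}^2)\cup\{\bot\}$. The plant has three phases.
\begin{enumerate}
\item It draws a hidden index $j$ uniformly from $\{1,\dots,D\}$ and shows $\bot$ to both agents.
\item At each step it draws a uniform symbol from $\Ob$. If the symbol is $(w,\xi)$, it advances the automaton with letter $w$ and coin $\xi_1$, and computes the next digit $\xi'$ of $\Phi_j$. It shows $(w,\xi)$ to agent 1 and $(w,\xi')$ to agent 2. If the symbol is $\bot$, it shows $\bot$ to both and the phase ends.
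\item From then on it shows only $\bot$. If the automaton has rejected, the plant stays in a sink. Otherwise it cycles forever through test states $(j,p)$, for $p=1,\dots,D$.
\end{enumerate}
In test state $(j,p)$ we set
\[
g=\frac\mu D\,\#\{i:a^i=1\}+\one\big[p=j\text{ and }a^1=a^2=-1\big],
\]
and elsewhere $g=0$. This plant is finite, rational and computable from the machine, and $0\le g\le1$.

If phase 2 draws $h$ letters, both agents learn a word $\mathbf w$ of length $h$. Agent 1 learns a point $r\in\Gamma_h$, and agent 2 learns $\Phi_j(r)$. Both can track $p$. The test takes place exactly when $r$ lies in a set $\mathrm{Acc}(\mathbf w)\subset\Gamma_h$, whose density is the acceptance probability of $\mathbf w$.

\emph{The machine does not halt.} For each $\mathbf w$, form the bipartite multigraph with sides $\mathrm{Acc}(\mathbf w)$ and $\Gamma_h$ that has, for each $j$, an edge labeled $j$ from $r$ to $\Phi_j(r)$. Any $Y\subset\mathrm{Acc}(\mathbf w)$ has $|Y|\le\delta|\Gamma_h|$. By \eqref{eq:mix}, the subgraph on $Y$ and $Y'$ therefore has at most $2\delta D(|Y|+|Y'|)$ edges. So every nonempty induced subgraph has a vertex of degree at most $4\delta D$. Remove such vertices one at a time, and let each \emph{own} the edges removed with it. Every edge then has an owner, and no vertex owns more than $4\delta D$ edges.

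Let both agents always use strength $1$. In phase 3, an agent uses sign $+1$ if its vertex owns an edge labeled $p$. In all other cases it uses sign $-1$. We claim that at each test step
\[
g-\#\{i:a^i=-b^i\}\le\frac\mu D\,\#\{i:b^i=1\}.
\]
If some $a^i=-b^i$, the left side is at most $0$. Otherwise $a^i\in\{0,b^i\}$ for both agents. The indicator in $g$ then vanishes, because at $p=j$ the owner of the true edge has sign $+1$. This proves the claim.

Over one cycle the right side sums to at most $\frac\mu D\cdot8\delta D=\mu^2/4$. Outside the test states the left side is nonpositive. Lemma \ref{lem:gadget}(a) gives
\begin{equation}\label{eq:no}
\alpha\rho^*\le\kappa\Big(2\lambda+\frac{\mu^2}{4D}\Big)+c_0U .
\end{equation}

\emph{The machine halts.} Fix $\mathbf w$ for which $\mathrm{Acc}(\mathbf w)$ has density at least $1-\delta$. Draw $r\in\mathrm{Acc}(\mathbf w)$ and $j$ uniformly and independently. Each choice determines an infinite path of probability $D^{-1}9^{-h-1}$. Run the erasure process of an arbitrary policy, with $t_0=0$.

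Consider a test step with counter $p$, and condition on all earlier erasure coins. By induction, each agent's past actions are functions of its own observations. Hence $b^1$ is a function of $r$, and $b^2$ is a function of $\Phi_j(r)$. Let $f_1=\Pr[b^1=1]$, and let $f_2$ be the fraction of $\Gamma_h$ on which the second function equals $1$. Given any value of $j$, the point $\Phi_j(r)$ is within $\delta$ of uniform in total variation. Therefore
\[
\Pr[b^2=1]\ge f_2-\delta,\qquad\Pr[b^1=b^2=-1\mid j=p]\ge1-f_1-f_2-\delta .
\]
Each sign survives erasure independently with probability $\mu$, so
\[
\tilde\E g\ge\frac{\mu^2}D(f_1+f_2-\delta)+\frac{\mu^2}D(1-f_1-f_2-\delta)\ge\frac{15\mu^2}{16D}.
\]
Lemma \ref{lem:gadget}(b) gives
\begin{equation}\label{eq:yes}
\alpha\rho^*\ge\kappa\Big(2\lambda+\frac{15\mu^2}{16D}\Big)-c_0U .
\end{equation}

The numbers $D$ and $c_0$ depend neither on $U$ nor on the machine. Fix $U$ so large that (B1) and (B3) hold and the right side of \eqref{eq:yes} exceeds that of \eqref{eq:no} by at least $3\alpha$. Comparing an approximation of $\rho^*$ to within $1$ with a fixed rational number would then decide the halting problem.
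\end{proof}

This completes the proof of theorem \ref{thm:main}.

\begin{remark}
The transition can be seen on a single actuator if we allow unbounded inputs. Take $d=1$, $\U=\R$ and the dead-zone map, and let $\lambda=\alpha R\Sigma$. If $\lambda>1$, every $\psi(\cdot,a)$ tends to infinity. Large inputs can then be replaced by $0$ in \eqref{eq:factor}, so (A1)--(A3) hold. If $0<\lambda<1$, let $U$ serve only to define $\kappa$ and $s$, and let signs survive with probability $\mu+1/U$. The extra term $\kappa s/U$ absorbs the error $O(1+U\sqrt s)$ in \eqref{eq:asym} up to $O(U)$, for every $s\ge0$. The mean cost of zero actions changes by $O(U)$, and the lower bounds on $\tilde\E g$ remain valid. So (B1)--(B3) hold.
\end{remark}

\section{CONCLUSION AND FUTURE WORK}

We have shown that the convexity condition $\alpha R\succeq\Sigma^{-1}$ determines when short memory, universal control and efficient approximation are available on all finite systems. It cannot be relaxed by a better parameterization or a better algorithm, since approximation is undecidable as soon as it fails.

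We do not know whether the running time can be made polynomial in $1/\varepsilon$. Our positive results use the fact that each agent observes its own executed action, and it would be useful to know what remains without this. Our undecidability proof needs two agents, and we have not determined the complexity for one agent below the threshold.

\section*{APPENDIX}

The proofs for section \ref{sec:cont} use one consequence of H\"older's inequality. If $0\le X\le\bar X$, $Y\ge0$ and $p>1$, then
\begin{equation}\label{eq:holder}
\E[e^XY]\le e^{\bar X/p}\;\E[e^X]\;(\E Y^p)^{1/p}.
\end{equation}
Indeed, for the conjugate exponent $p'$ we have $(\E e^{p'X})^{1/p'}\le e^{\bar X/p}(\E e^X)^{1/p'}$, and $\E e^X\ge1$.

\subsection*{PROOF OF COROLLARY \ref{cor:cont}}

Round $\mathcal F$ to a $(1/L)$-net of the ball of radius $r$ with at most $(1+2rL)^k$ points, and call the result $\hat{\mathcal F}$. The rounded system is a finite plant with state $\hat x_t=\hat{\mathcal F}(x_{t-1},a_{t-1})$ and one extra initial state. This is because $x_t-\hat x_t$ is fresh noise, which can be integrated out by using the cost $\frac1\alpha\log\E[e^{\alpha\ell(x_t,a_t)}\mid\hat x_t,a_t,o_t,\hat x_{t+1}]$. The plant has $N\le(2+2rL)^k$ states.

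Fix any policy. The likelihood ratio $Y$ of the true trajectory law to the rounded one is a product of $T$ Gaussian ratios with predictable shifts of norm at most $1/L$. So $\E Y^p\le\exp(p(p-1)T/(2L^2))$ under the rounded law. The same holds with the two systems exchanged. Apply \eqref{eq:holder} with $p=L$, with $X$ equal to $\alpha$ times the total cost, and with $\bar X=\alpha BT$. This gives
\[
|J_T(\pi)-\hat J_T(\pi)|\le\frac TL\Big(B+\frac1{2\alpha}\Big).
\]
Apply theorems \ref{thm:short} and \ref{thm:ogd} to the rounded plant, and use this estimate twice.\qed

\subsection*{PROOF OF THEOREM \ref{thm:cont}}

Let $\E_0$ refer to the law under which the $y_t$ are independent standard Gaussians, independent of $(\epsilon_t)$. Regard $x_t$, $\phi_t$ and $K_t$ as functions of the sequences $y$ and $\epsilon$. Define the convex functions
\[
f_t(K)=\tfrac12(K\phi_t)^T(\alpha R-I)K\phi_t+y_t^TK\phi_t .
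\]
A change of measure gives $e^{\alpha J_T(\pi)}=\E_0\exp\sum_t(\alpha\ell_t+f_t(K_t))$, and likewise for a constant gain. The controller is projected gradient descent on the $f_t$. For $K\in\mathcal C$, convexity and nonexpansiveness of the projection give, as in \citet{Zink03},
\[
f_t(K_t)-f_t(K)\le\frac{\|K_t-K\|_F^2-\|K_{t+1}-K\|_F^2}{2\gamma}+\frac\gamma2\|\nabla f_t(K_t)\|_F^2 .
\]
With $\zeta_t=y_t-K\phi_t$, we have $\|\nabla f_t(K_t)\|_F\le\alpha\|R\|r+\|\zeta_t\|$. Sum over $t$, and change measure to the system run with gain $K$:
\[
e^{\alpha J_T(\pi)}\le\exp\Big(\frac{r^2}{2\gamma}+\gamma T\alpha^2\|R\|^2r^2\Big)\;\E_K\Big[e^X\,e^{\gamma\sum_t\|\zeta_t\|^2}\Big].
\]
Here $X$ is $\alpha$ times the total cost of $K$, so $0\le X\le\alpha T(B+\|R\|r^2/2)$. Under $\E_K$ the $\zeta_t$ are independent standard Gaussians, and $\E_Ke^{\|\zeta_t\|^2/4}=2^{d/2}$.

Since $\alpha\|R\|\ge1$, we have $H\ge3r^2$ and $\gamma\le1/\sqrt{6T}<1/4$. Applying \eqref{eq:holder} with $p=1/(4\gamma)$ yields
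\begin{align*}
\alpha J_T(\pi)-\alpha J_T(K)&\le\frac{r^2}{2\gamma}+\gamma T\big(\alpha^2\|R\|^2r^2+4\alpha B+2\alpha\|R\|r^2+2d\big)\\
&\le\frac{r^2}{2\gamma}+\gamma TH=r\sqrt{2HT}.
\end{align*}
This proves the theorem.\qed

\subsection*{THE RATE IN THEOREM \ref{thm:short} IS OPTIMAL}

Take $n=d=1$, $\U=[-1,1]$ and $q=\mathrm{sign}$, and assume \eqref{eq:cond}. The plant first draws $\sigma\in\{\pm1\}^k$ uniformly, and then repeats a cycle of $k+L$ steps. At step $j\le k$ of the cycle, the cost is $\one[a=\sigma_j]$ and $\sigma_j$ is shown. All other steps have zero cost and blank observations. Thus $N=2^k(k+L)+1$.

Let $f(u)=\log\sum_ae^{\psi(u,a)+\alpha\one[a=1]}$. Since $f'(0)>0$, the gap $\Delta=f(0)-\min_\U f$ is positive. An agent who remembers $\sigma$ achieves $\alpha\rho=k\min_\U f/(k+L)$.

Now take a policy with window $L$. Define a trajectory law $\mathbb Q$ by drawing $\sigma$ uniformly and then drawing the actions independently, with probabilities proportional to $e^{\alpha\ell}$. Under $\mathbb Q$, each $a_t$ is uniform and independent of the preceding $L$ pairs. Convexity and the symmetry $\psi(u,-1)=\psi(-u,1)$ give $\E_{\mathbb Q}\psi(u_t,a_t)\ge\psi(0,1)=-\log2$. By Jensen's inequality in \eqref{eq:factor},
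\[
\alpha J_T\ge\E_{\mathbb Q}[\log W+\Psi-\log\mathbb Q]\ge\frac{k\,f(0)}{k+L}\,T-O(1).
\]
Hence $\rho(\pi)-\rho^*\ge\Delta k/(\alpha(k+L))$. For $k\le L\le2^k$ this is $\Omega(\log N/L)$.\qed

\end{document}
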